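# Which agent must maneuver? A sharp agility threshold for cooperative visual-inertial structure from motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents carry inertial sensors, and the first sees the second, as a point, through a monocular camera. These measurements determine the relative position, velocity and orientation unless the motion is singular. This paper asks whether one agent can exclude all singularities by a maneuver fixed in advance, for every initial state and every motion of the other agent. The accelerations may switch instantaneously, and are bounded by $a_1$ for the observer and by $a_2$ for the observed agent.

With unbiased inertial sensors, the observer never can, however agile it is. The observed agent can if and only if $a_2>a_1$, and the number of images it needs is of order $(1-a_1/a_2)^{-1/2}$. Under the maneuver that we construct, the state is the unique solution of a small semidefinite program. For sufficiently small bounded noise, the error of this program has the optimal dependence on the distance. By contrast, the known linear closed-form solution has a singular case under every maneuver of the observed agent.

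When $a_1/a_2$ is small, the least number of images that guarantees the optimal dependence on the distance is exactly nine, or five with two synchronized cameras. Finally, the same threshold governs the recovery of the initial relative pose under unknown constant biases of any size, given continuous angular speeds and an infinite sequence of exact images.

## 1 Introduction

Martinelli [1] showed that two agents with inertial measurement units (IMUs) can recover their relative state, scale included, from the bearings of one seen by the other. He obtained the state from a linear system, with no initial guess.

Later work added the constraints on the rotation and solved the resulting polynomial system [2]. Its singularities and minimal cases were described in terms of the relative trajectory [3]. Recently, Melis, Bouazza, Berkane and Hamel [4] gave an observer that converges under a joint excitation condition on the bearing and on the acceleration of the observed agent.

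The conditions in [3, 4] concern the relative motion. Neither agent controls this motion, and neither knows it before the problem is solved. Universal inputs [5] and coordinated trajectory planning [6] do not remove the difficulty, because they prescribe the motion of all the agents.

We therefore ask: *Can one agent guarantee success on its own, knowing only a bound on the acceleration of the other? Which agent? With how many images?* To our knowledge, these questions have not been considered.

In classical bearings-only tracking, the observer must outmaneuver the target [7, 8]. This requirement can be removed by richer visual measurements, such as a three-dimensional bounding box [9]. We find that, for a point target that shares its inertial data, the worst-case rule is reversed: **the target must outmaneuver the observer**.

Section 2 defines the system and the guarantee. Section 3 states the threshold, without and with biases. Section 4 gives the maneuver and a convex program that recovers the state in every scenario, including those where the linear system of [1] is singular. Section 5 gives the minimal number of images, and Section 6 discusses limitations. The remaining proofs are in the appendices.

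## 2 The system

We use the model of [1] on a time interval $[0,T]$. Agent 1 carries the camera and observes agent 2. The IMUs are unbiased, except in Section 3.2. Each agent uses its gyroscope to express its measurements in a non-rotating frame, aligned with its body frame at time $0$. The notation is as follows:

- $R$, $V$ and $O\in SO(3)$ are the position, velocity and orientation of agent 2 relative to agent 1 at time $0$.
- $\beta^i(t)$ is the double integral, from time $0$, of the accelerometer output of agent $i$ in its non-rotating frame.
- $t_1<\dots<t_n$, with $n\ge2$, are the image times. A subscript $j$ denotes the value at $t_j$.
- $P_w=I-ww^T$ for a unit vector $w$, and $[v]_\times$ is the matrix of $y\mapsto v\times y$. Matrix norms are operator norms.

The relative position is
$$\xi(t)=R+tV+O\beta^2(t)-\beta^1(t).\tag{1}$$
We write $\xi_j=\lambda_j\mu_j$ with $\lambda_j=|\xi_j|$. The camera measures the unit vectors $\mu_j$, so that
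$$R+t_jV+O\beta^2_j-\lambda_j\mu_j=\beta^1_j,\qquad j=1,\dots,n.\tag{2}$$
The closed-form solution of [1] solves (2) as a linear system, treating the nine entries of $O$ as independent.

Let $u_i$ be the inertial acceleration of agent $i$ in its non-rotating frame, and let $-g$ be the gravity in the frame of agent 2. Then
$$\ddot\beta^2=u_2+g,\qquad \ddot\beta^1=u_1+Og.$$
The functions $u_i$ are measurable and satisfy $|u_i|\le a_i$, with $a_i>0$. We set $\rho=a_1/a_2$ and choose units in which $T=1$ and $a_2=1$. All results hold for every $g$. Taking $g=0$ gives the variant in which the $a_i$ bound the accelerometer outputs.

A *plan* for an agent consists of its acceleration and the image times. It may depend on $a_1$, $a_2$ and the gravity in that agent's own frame. A *scenario* consists of a state $(R,V,O)$ and an admissible acceleration of the other agent, such that all $\xi_j\neq0$. We put $D=\max_j\lambda_j$. No bound is imposed on $R$ or $V$.

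A *candidate* is any state $(R',V',O')$ whose positions $\xi'_j$, computed from (1) with the same inertial data, are nonzero. Its *misfit* is $\varepsilon=\max_j|\mu'_j-\mu_j|$. With two synchronized cameras, the maximum also includes $|O'^T\mu'_j-O^T\mu_j|$.

**Definition.** A plan is *unambiguous* if, in every scenario, only the true state has zero misfit. It is *safe* if there are $C,c>0$ such that, in every scenario, every candidate with $\varepsilon D\le c$ satisfies
$$\max_j|\xi'_j-\xi_j|\le C\varepsilon D^2,\qquad \|O'-O\|\le C\varepsilon D.\tag{3}$$

A safe plan is unambiguous. The powers of $D$ in (3) are those of triangulation, and no plan can improve them. Indeed, for $V=0$ and large $|R|$, lengthening $R$ by a small amount $s$ gives a misfit of order at most $s/D^2$. Rotating $O$ by an angle $\theta$ gives a misfit of order at most $\theta/D$.

When studying a plan for agent 2, we rotate the frame of agent 1 so that $O=I$. This preserves the bound on $u_1$. We then write
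$$\beta=\beta^2,\qquad M=O'-I,\qquad \delta=\xi'-\xi=A+M\beta,$$
where $A$ is an affine function of time. Note that $\ddot\xi=u_2-u_1$.

## 3 The agility threshold

### 3.1 The unbiased case

**Theorem 1.** *Suppose that only agent 1 has a camera.*

*(a) If $\rho<1$, agent 2 has a safe plan with at most $10(1-\rho)^{-1/2}+21$ images.*

*(b) If agent 2 has an unambiguous plan with $n$ images, then $\rho<1$ and $n>\frac1{12}(1-\rho)^{-1/2}$.*

*(c) Agent 1 has no unambiguous plan, for any $\rho$. More precisely, let $k>1$ satisfy $\frac{k-1}{k+1}<\frac1\rho$. Every plan for agent 1 has two scenarios with identical measurements at all times, whose initial distances are in the ratio $k$.*

Part (a) is proved in Section 4, and parts (b) and (c) in Appendix A.

The proof of (b) also applies to two synchronized cameras. In that case the roles are symmetric, so each agent has a safe plan exactly when it is strictly more agile than the other. A second camera leaves the observable state unchanged [1], but it changes who can guarantee its recovery.

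### 3.2 The biased case

Suppose now that both gyroscopes and both accelerometers have unknown constant biases, and that the angular speeds are arbitrary continuous functions. A candidate then consists of a state and of values for the twelve bias components.

**Theorem 2.** *If $\rho<1$, agent 2 has a plan with an infinite sequence of images such that, in every scenario and for biases of any size, every candidate that reproduces the images has $R'=R$ and $O'=O$. Agent 2 has no such plan if $\rho\ge1$, and agent 1 never has one.*

The proof is in Appendix B.

## 4 Convex solution

The linear system of [1] cannot deliver the guarantee of Theorem 1(a), as the following result from Appendix A shows.

**Proposition 3.** *For every $\rho>0$ and every plan for agent 2, there is a scenario in which the linear system (2) has infinitely many solutions.*

It is enough to add one convex constraint to (2), and to select the farthest solution.

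### 4.1 The solution

Let $\rho<1$ and $m=\lceil\pi/\sqrt{8(1-\rho)}\,\rceil$. Then $m\ge2$ and $\cos\frac{\pi}{2m}>\rho$. Define
$$e_0=(0,0,1),\qquad e_l=\left(\cos\tfrac{l\pi}m,\ \sin\tfrac{l\pi}m,\ 0\right),\quad l=1,\dots,m.$$
The plan depends on a small time step $\tau$:

- *Pulse $l$* lasts $3\tau$. The acceleration $u_2$ is $-e_l$ on its first half and $e_l$ on its second half. Images are taken at offsets $0,\tau,2\tau,3\tau$.
- A *burst* consists of the pulses $0,\dots,m$ in succession. It has $3m+4$ images.
- The plan has three bursts, starting at times $0$, $\frac13$ and $\frac23$. At all other times, $u_2=e_0$.

The number of images is $9m+12\le10(1-\rho)^{-1/2}+21$. Let $J$ consist of the indices of the first image of each burst.

Suppose that the available data satisfy
$$|\tilde\mu_j-\mu_j|\le\sigma,\qquad |\tilde\beta^1_j-\beta^1_j|+|\tilde\beta^2_j-\beta^2_j|\le\eta .$$
The estimate is a solution $(R',V',O',\lambda')$ of
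$$
\begin{aligned}
\text{maximize}\quad&\sum_{b\in J}\lambda'_b\\
\text{subject to}\quad&|R'+t_jV'+O'\tilde\beta^2_j-\tilde\beta^1_j-\lambda'_j\tilde\mu_j|\le\sigma\lambda'_j+\eta,\qquad \lambda'_j\ge0\qquad(1\le j\le n),\\
&O'\in\operatorname{conv}SO(3).
\end{aligned}\tag{4}
$$

This is a semidefinite program. A rotation matrix is linear in $qq^T$, where $q$ is its unit quaternion, so $\operatorname{conv}SO(3)$ is a linear image of the positive semidefinite $4\times4$ matrices of trace one [10].

Maximizing depths subject to a contraction constraint is an idea from the reconstruction of inextensible surfaces [11, 12]. Other semidefinite relaxations have been used for bearings with odometry [6, 13]. What is proved here is exactness in every scenario.

**Theorem 4.** *Let $\rho<1$, and let $\tau$ be sufficiently small in terms of $\rho$ and $|g|$. Then the plan above is safe. Moreover, there are $C,c>0$ such that, in every scenario with $\sigma D\le c$, program (4) has a maximizer, and every maximizer satisfies*
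$$\max_j|\xi'_j-\xi_j|+D\|O'-O\|\le CD(\sigma D+\eta).$$
*In particular, for $\sigma=\eta=0$ the true state is the only maximizer.*

### 4.2 Analytic derivation

**Lemma 5.** *For sufficiently small $\tau$, there is a constant $C_1$ with the following property. In any scenario, let $R',V',O'$ and numbers $\lambda'_j\ge0$ satisfy $|\xi'_j-\lambda'_j\mu_j|\le E$ for all $j$. Suppose that either*

*(i) $O'\in SO(3)$, or*

*(ii) $O'\in\operatorname{conv}SO(3)$ and $\sum_{b\in J}\lambda'_b\ge\sum_{b\in J}\lambda_b$.*

*Then $\max_j|\delta_j|+D\|M\|\le C_1DE$.*

**Proof.** In this proof, $C$ denotes constants that depend on $\rho$ and $|g|$, but not on $\tau$. Put
$$D_0=\max_{b\in J}\lambda_b,\qquad S=\max_{b\in J}|\delta_b|+D_0\|M\|,\qquad \Theta=\tau S+DE/\tau^2 .$$

*Step 1: bounds on the whole interval.* Let $h=3(m+1)\tau$ be the length of a burst, and assume $h\le(1-\rho)/24$. We have
$$\xi(0)-2\xi(\tfrac13)+\xi(\tfrac23)=\int_0^{2/3}\min(t,\tfrac23-t)\,(u_2-u_1)\,dt .$$
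The component along $e_0$ is at least $(1-\rho)/9-4h/3\ge(1-\rho)/18$. Hence $D_0\ge(1-\rho)/72$. Since $|\ddot\xi|\le2$ and $|\ddot\delta|\le C\|M\|$, it follows that on $[0,1]$
$$|\xi|+|\dot\xi|\le CD_0,\qquad |\delta|+|\dot\delta|\le CS.\tag{5}$$

*Step 2: one inequality per pulse.* Fix the burst that starts at $t_b$. If its pulse $l$ starts at time $s$, define
$$\Delta_lf=\frac{2}{3\tau^2}\big(f(s+3\tau)-3f(s+2\tau)+3f(s+\tau)-f(s)\big).$$
This operator annihilates quadratic polynomials.

The expression in parentheses equals $\int K\ddot f$, where $K$ is the hat function of height and half-width $\tau$ centered at $s+2\tau$, minus the one centered at $s+\tau$. The kernel $K$ is negative on the first half of the pulse and positive on the second, and $\int|K|=3\tau^2/2$. Therefore
$$\Delta_l\beta^2=e_l,\qquad v_l:=\Delta_l\beta^1\ \text{ satisfies }\ |v_l|\le\rho .$$

Let $\xi^*$ and $\delta^*$ be $\xi$ and $\delta$ minus their first-order Taylor polynomials at $t_b$. On the burst, $|\xi^*|\le C\tau^2$ and $|\delta^*|\le C\tau^2\|M\|$. By (5),
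$$\xi\times\delta=(\text{a quadratic polynomial})+\xi_b\times\delta^*+\xi^*\times\delta_b+r,\qquad |r|\le C\tau^3S .$$
At the image times, $|\xi_j\times\delta_j|=|\xi_j\times\xi'_j|\le DE$. Applying $\Delta_l$ gives
$$|\xi_b\times Me_l+(e_l-v_l)\times\delta_b|\le C\Theta .$$

Set $\kappa=\lambda'_b/\lambda_b-1$, $P=P_{\mu_b}$ and $N=P(\kappa I-M)$. Since $|\delta_b-\kappa\xi_b|\le E\le C\Theta$, we obtain
$$|Ne_l|\le\rho|\kappa|+C\Theta/\lambda_b,\qquad l=0,\dots,m.\tag{6}$$

*Step 3: the scale.* Suppose that (i) holds, or that $\kappa\ge0$. Since $\kappa I-M=(1+\kappa)I-O'$, the triangle inequality gives $|(\kappa I-M)^Ty|\ge|\kappa||y|$ for all $y$. Thus $N$ has one zero singular value, and the other two are at least $|\kappa|$. So there is a unit vector $p$ with $|Ne|\ge|\kappa||e\times p|$ for all $e$.

The lines through $e_1,\dots,e_m$ are equally spaced in a plane. Hence some $l$ has $|e_l\cdot p|\le\sin\frac\pi{2m}$, that is, $|e_l\times p|\ge\cos\frac\pi{2m}$. By (6),
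$$\left(\cos\tfrac\pi{2m}-\rho\right)|\kappa|\lambda_b\le C\Theta .$$

Under (i), this gives $|\lambda'_b-\lambda_b|\le C\Theta$ for each $b\in J$. Under (ii), it gives $\lambda'_b-\lambda_b\le C\Theta$ for each $b\in J$. These three differences have a nonnegative sum, so again $|\lambda'_b-\lambda_b|\le C\Theta$.

The $e_l$ span $\mathbb R^3$. Using (6) once more, we get in both cases
$$|\delta_b|\le C\Theta,\qquad \lambda_b\|PM\|\le C\Theta.\tag{7}$$

*Step 4: the rotation.* Write $M=W-\Sigma$, with $W$ skew-symmetric and $\Sigma$ symmetric. For a rotation by $\theta$ about $w$, we have $\Sigma=(1-\cos\theta)P_w$. By convexity, $\Sigma\succeq0$ and $\|\Sigma\|\le\frac12\operatorname{tr}\Sigma$ throughout $\operatorname{conv}SO(3)$. Hence
$$\|\Sigma\|\le\operatorname{tr}(P\Sigma)=-\operatorname{tr}(PM)\le2\|PM\| .$$

If $W\ne0$, it has two equal nonzero singular values, and its range meets $\mu_b^\perp$ nontrivially. So $\|W\|=\|PW\|\le3\|PM\|$, and therefore $\|M\|\le5\|PM\|$.

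Apply this at a burst with $\lambda_b=D_0$. Together with (7), it gives $S\le C_0(\tau S+DE/\tau^2)$, with $C_0$ independent of $\tau$. For $\tau\le1/(2C_0)$ we conclude that $S\le2C_0DE/\tau^2$, and (5) finishes the proof. ∎

**Proof of Theorems 4 and 1(a).** The true state is feasible in (4). Any feasible point with at least the same objective satisfies hypothesis (ii) of Lemma 5, with
$$E=2\sigma D'+2\eta,\qquad D'=\max_j\lambda'_j .$$
The lemma and the lower bound on $D$ give
$$D'\le D+\max_j|\delta_j|+E\le D+C_2DE$$
for a constant $C_2$. If $\sigma D\le1/(4C_2)$, it follows that $E\le4(\sigma D+\eta)$. This proves the error bound. It also shows that these feasible points form a compact set, so a maximizer exists.

For a candidate with misfit $\varepsilon$, use (i) with $\lambda'_j=|\xi'_j|$ and $E=\varepsilon D'$. The same argument gives (3). ∎

## 5 Minimal number of images

Theorem 1 determines the order of the number of images as $\rho\to1$. For small $\rho$, the number can be found exactly. The proofs are in Appendix C.

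### 5.1 Single camera

**Theorem 6.** *No plan for agent 2 with at most eight images is safe, for any $\rho>0$. Conversely, fix nine image times in $(0,1]$. For almost every $(\beta^2_1,\dots,\beta^2_9)\in\mathbb R^{27}$ there is $\rho_0>0$ such that any plan producing these values is safe for $\rho\le\rho_0$.*

Such plans exist. The functions $s\mapsto\max(t_j-s,0)$ are linearly independent, so the attainable values have nonempty interior.

Counting unknowns would suggest five images for the nonlinear problem and eight for the linear system (2). The obstruction at eight images is a distant fly-by, in which a rotation about the normal to the plane of the relative motion is almost invisible.

### 5.2 Two cameras synchronized

**Theorem 7.** *With two synchronized cameras, no plan for agent 2 with at most four images is unambiguous. For any five image times in $(0,1]$ and almost every $(\beta^2_1,\dots,\beta^2_5)$, any plan producing these values is safe for all sufficiently small $\rho$.*

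## 6 Limitations

The results are theoretical, and no simulations are reported. As in [1], the agents share a clock and agent 2 is visible in each image. The plan of Section 4 needs short pulses and closely spaced images. We have not optimized its constants, and we do not treat bounds on the jerk or the frame rate.

The value $\rho_0$ in Theorem 6 comes from a compactness argument and is not explicit. Exactness of (4) is proved only for the plan of Section 4. Nine is the minimum for safe plans, and we do not know whether fewer images can give uniqueness alone.

Theorem 2 concerns exact data. It makes no claim about $V$ or about the biases themselves.

## 7 Conclusion

With one camera and bounded accelerations, an agent can exclude every ambiguity on its own exactly when it is the observed agent and is strictly more agile than the observer. For unbiased IMUs, the order of the required number of images is $(1-a_1/a_2)^{-1/2}$, and a convex program then recovers the state without initialization. Natural next steps are to find the threshold under a bound on the jerk, and to design plans that minimize the constant in (3).

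## Appendix A: Ambiguous motions

### A.1 Proof of Theorem 1(b)

We show that agent 1 can keep the bearing constant at the image times whenever $\rho\ge1-1/(128n^2)$. The constant-bearing ambiguity is classical. The point here is how little acceleration it requires.

Choose a unit vector $w$ uniformly at random, and let
$$G=\{t:\ |P_wu_2(t)|\le1-1/(8n^2)\}.$$
For a fixed unit vector $e$, the variable $|w\cdot e|$ is uniform on $[0,1]$. So each $t$ lies outside $G$ with probability at most $1/(2n)$. By Markov's inequality, $G$ covers less than half of a given interval $[t_j,t_{j+1}]$ with probability at most $1/n$. We can therefore fix $w$ such that $G$ covers at least half of each of the $n-1$ intervals.

Rescale one such interval to $[0,1]$. Let $\phi:[0,1]\to w^\perp$ be affine, and let $t_*$ minimize $|\phi|$. Then $|\phi(t)|^2$ is a polynomial of degree at most two in $|t-t_*|$, with nonnegative coefficients. Hence $|\phi(t)|\ge|t-t_*|\max|\phi|$.

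The integral of $|t-t_*|$ over a set of measure at least $\frac12$ is at least $\frac1{16}$. So $\int_G|\phi|\ge\frac1{16}\int|\phi|$, and
$$\left|\int\phi\cdot P_wu_2\right|\le\left(1-\frac1{128n^2}\right)\int|\phi|\le\rho\int|\phi| .$$
By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is $u_1$ on this interval, with values in $w^\perp$ and $|u_1|\le\rho$, such that
$$\int\phi\cdot(P_wu_2-u_1)=0\qquad\text{for all affine }\phi .$$

Do this on every interval, and put $u_1=0$ elsewhere. Take $O=I$, and choose $R,V$ so that $P_w\xi$ and $P_w\dot\xi$ vanish at $t_1$. They then vanish at every $t_j$. For all sufficiently large values of $w\cdot R$, every bearing equals $w$. These scenarios have the same measurements, also for a second synchronized camera.

An unambiguous plan therefore requires $1-\rho>1/(128n^2)$, which implies (b). ∎

### A.2 Proof of Theorem 1(c)

The construction is an analogue of the twisted pair of two-view geometry [14]. Let $w$ be a vertical unit vector in the frame of agent 1, arbitrary if $g=0$. Write the double integral of $u_1$ as $\alpha^\parallel w+\alpha^\perp$, with $\alpha^\perp\perp w$. For large $L$, put
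$$x=L-\alpha^\parallel,\qquad x'=kL-\alpha^\parallel,\qquad \gamma=\frac{x'-x}{x'+x}\,\alpha^\perp,\qquad u_2=\ddot\gamma .$$
Then $\gamma(0)=\dot\gamma(0)=0$. As $L\to\infty$, $u_2$ tends to $\frac{k-1}{k+1}P_wu_1$ in $L^\infty$, so it is admissible for large $L$.

Consider the states $(Lw,0,I)$ and $(kLw,0,2ww^T-I)$. Both rotations fix the vertical, so the inertial data agree. Equation (1) gives
$$\xi=x\left(w-\frac{2\alpha^\perp}{x+x'}\right),\qquad \xi'=x'\left(w-\frac{2\alpha^\perp}{x+x'}\right).$$
The bearings agree at all times, and the initial distances are $L$ and $kL$. ∎

### A.3 Proof of Proposition 3

Take the state $(Lw,0,I)$, with $w$ vertical. Write the double integral of $u_2$ as $\gamma^\parallel w+\gamma^\perp$, so that $P_w\beta^2=\gamma^\perp$. Let $u_1$ be the second derivative of $-\gamma^\parallel\gamma^\perp/L$, which is admissible for large $L$. Then
$$\xi=(1+\gamma^\parallel/L)\,(Lw+P_w\beta^2).$$
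So $(Lw,0,P_w)$, with the distances $\lambda_j/(1+\gamma^\parallel_j/L)$, is a nonzero solution of the homogeneous version of (2). ∎

## Appendix B: The threshold with bias

We prove Theorem 2. If $\rho\ge1$, the choice $O=I$, $V=0$, $u_1=u_2$ makes $\xi$ constant, and its length cannot be determined. The claim about agent 1 follows from Theorem 1(c).

Let $\rho<1$. The plan has an image at time $0$ and, for each $\nu\ge1$, a burst that fills $[2^{-\nu},2^{1-\nu}]$.

Let $F_i(t)$ be the true rotation from the body frame of agent $i$ to its non-rotating frame. Let $F'_i(t)$ be the rotation computed with the candidate's gyroscope bias, and put $H_i=F'_iF_i^T$. For constant vectors $b_i$ and $c_i$, which are the differences between the true and candidate biases,
$$H_i(0)=I,\qquad \dot H_i=F'_i[b_i]_\times F_i^T,\qquad \ddot\beta'^{\,i}=H_i\ddot\beta^i+F'_ic_i .$$
The angular speeds are continuous, so $H_i$ is $C^2$. Also, $\beta'^{\,i}=\beta^i+c_it^2/2+o(t^2)$ as $t\to0$.

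In the true non-rotating frame of agent 1, the candidate predicts the position
$$\xi'=H_1^T\left(R'+tV'+O'\beta'^{\,2}-\beta'^{\,1}\right).$$
With $O=I$, it follows that $\delta=\xi'-\xi$ is a quadratic polynomial plus $M\beta^2+o(t^2)$. The image at time $0$ gives $\delta(0)=\kappa R$ with $\kappa>-1$. Hence
$$\xi\times\delta=(\text{a quadratic polynomial})+R\times M\beta^2+\kappa(\beta^2-\beta^1)\times R+o(t^2).$$

The left side vanishes at all image times. Apply $\Delta_l$ in burst $\nu$, whose time step is a fixed multiple of $2^{-\nu}$, and let $\nu\to\infty$. With $P=P_{R/|R|}$, we obtain
$$|P(\kappa I-M)e_l|\le\rho|\kappa|,\qquad l=0,\dots,m .$$
This is (6) with no error term. Steps 3 and 4 of Lemma 5 give $\kappa=0$ and $M=0$. ∎

## Appendix C: Minimal number of images

Put $\gamma=\beta-gt^2/2$, and let $\alpha$ be the double integral of $u_1$. Then
$$\xi=X+\gamma-\alpha,\qquad X=R+tV,\qquad |\alpha|\le\rho/2 .$$
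We fix a norm on affine functions. Throughout, "quadratic" means a polynomial in $t$ of degree at most two.

### C.1 Eight images are not enough

Suppose that the plan is safe. Let $Z=p+tq$ with $p,q$ linearly independent, and let $w$ be a unit normal to both. Consider the scenario with $u_1=0$ and $X=LZ$, where $L$ is large.

For an affine vector function $B$, take the candidate in which $O'$ is the rotation by $\theta$ about $w$ and $A=-\theta\,w\times B$. To first order in $\theta$, we have $\delta=\theta\,w\times(\beta-B)$. Letting $\theta\to0$ in the second inequality of (3) gives
$$1\le CD\max_j\frac{|\xi_j\times(w\times(\beta_j-B_j))|}{|\xi_j|^2}.$$

Now let $L\to\infty$ and use $Z\times(w\times y)=(Z\cdot y)w$. Since $p,q$ are independent, $f=Z\cdot B$ can be any scalar quadratic. We obtain
$$1\le C\max_i|Z_i|\ \max_j\frac{|Z_j\cdot\beta_j-f(t_j)|}{|Z_j|^2}.\tag{8}$$

Let $n\le8$. Consider the linear map that sends an arbitrary affine $Z$ to the class of $(Z_j\cdot\beta_j)_j$ modulo the values of quadratics. It maps a space of dimension six to one of dimension at most five. So there are $Z^0\ne0$ and a quadratic $f^0$ with $Z^0_j\cdot\beta_j=f^0(t_j)$ for all $j$.

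Let $Z\to Z^0$ through affine functions with independent coefficients. If $Z^0$ vanishes at no image time, take $f=f^0$. Otherwise it vanishes at exactly one, and we add to $f^0$ the constant, tending to zero, that cancels the numerator in (8) at that time. In both cases the right side of (8) tends to zero, a contradiction. ∎

### C.2 Nine images are enough

Let $\mathcal M$ be the set of matrices that vanish on a line and act on its orthogonal plane as a rotation by an angle with nonpositive cosine. It is compact and semialgebraic, of dimension three. For $\bar M\in\mathcal M$, put $s(\bar M)=-\operatorname{tr}\bar M\in[0,2]$. We use two elementary facts:

- For $O'\in SO(3)$, we can write $M=O'-I=\|M\|\bar M$ with $\bar M\in\mathcal M$ and $s(\bar M)=\|M\|$.
- The real eigenvalues of $\bar M$ are $0$, which is simple, and, only when $s(\bar M)=2$, also $-1$.

**Two generic conditions.** We require the following of $\beta_1,\dots,\beta_9$.

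(H1) The nine scalar functions given by $1,t,t^2$ and the components of $\beta$ and $t\beta$ are linearly independent on the image times.

(H2) There are no affine $X,A$ and $\bar M\in\mathcal M$ for which $x_j=X_j+\gamma_j$ and $d_j=A_j+\bar M\beta_j$ satisfy
$$x_j\times d_j=0,\qquad x_j\cdot\big(x_j+s(\bar M)d_j\big)\ge0\qquad\text{for all }j.$$

Condition (H1) says that a determinant is nonzero. It holds when $\beta$ is zero at three times and equals each coordinate vector at two times. So it holds almost everywhere.

For (H2), fix $X,A,\bar M$ and $j$. Then $d_j=d+\bar Mx_j$, where $d$ does not depend on $\beta_j$. The two relations force either $x_j=0$, or
$$(\kappa I-\bar M)x_j=d\qquad\text{for some real }\kappa\text{ with }1+s(\bar M)\kappa\ge0 .$$
The only eigenvalue allowed by this inequality is the simple eigenvalue $0$. Thus $\beta_j$ lies in a semialgebraic set of dimension at most one. The parameters $(X,A,\bar M)$ have dimension $15$, so (H2) fails only on a semialgebraic set of dimension at most $15+9<27$.

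**The main estimate.** Assume (H1) and (H2). We claim that there are $\rho_0,C>0$ such that, for $\rho\le\rho_0$, every scenario and candidate with all $\xi_j\cdot\xi'_j\ge0$ satisfy
$$S:=\|A\|+\|M\|(1+\|X\|)\le C\max_j|\xi_j\times\delta_j|.\tag{9}$$

Otherwise there is a sequence with $\rho\to0$, $S>0$ and $(\xi_j\times\delta_j)/S\to0$. Along a subsequence, the element of $\mathcal M$ associated with $M$ converges to some $\bar M$, so that $\|M\|\to s(\bar M)$, and
$$A/S\to\bar A,\qquad \|M\|/S\to r,\qquad \|M\|X/S\to Y,\qquad \|\bar A\|+r+\|Y\|=1 .$$
If $r>0$, then $X\to Y/r$ and $A/\|M\|\to\bar A/r$. These limits violate (H2). So $r=0$.

Put $N(t)=[Y(t)]_\times\bar M-[\bar A(t)]_\times$. Expanding the cross product gives
$$\frac{\xi_j\times\delta_j}{S}=\frac{X_j\times A_j}{S}+N(t_j)\beta_j-\tfrac12t_j^2\,g\times\bar A_j+o(1).$$
Hence the quadratic $(X\times A)/S$ converges. Multiplying it by $\|M\|/S\to0$ shows that $Y\times\bar A\equiv0$. Moreover, on the image times,
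$$N(t)\beta=t^3y+(\text{a quadratic}),\qquad y=\tfrac12\,g\times\dot{\bar A}.$$

By (H1), there is an affine vector function $z$ such that $t^3-z\cdot\beta$ agrees with a quadratic on the image times. By (H1) again, $N(t)=yz(t)^T$ for all $t$. In particular, $N(t)$ has rank at most one.

If $Y\equiv0$, then $N=-[\bar A]_\times$ has rank two wherever $\bar A\neq0$. This forces $\bar A\equiv0$, contrary to the normalization.

So for all but at most one $t$, we have $Y(t)\neq0$, $\bar A(t)=\kappa(t)Y(t)$ and
$$N(t)=[Y(t)]_\times\big(\bar M-\kappa(t)I\big).$$
The rank condition forces $\kappa(t)$ to be an eigenvalue of $\bar M$. One eigenvalue occurs for infinitely many $t$, which leaves two cases.

- $\bar A\equiv0$. Then $y=0$, so $[Y]_\times\bar M\equiv0$. This is impossible, since $\bar M$ has rank two.
- $\bar A\equiv-Y$ and $s(\bar M)=2$. Then $\|M\|\to2$ and $S\to\infty$. So $\xi_j/S\to Y_j/2$ and $\xi'_j/S\to-Y_j/2$, which contradicts $\xi_j\cdot\xi'_j\ge0$.

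This proves (9).

**Safety.** By (H1), $\gamma$ is not affine on the image times, so $D$ is bounded below for small $\rho$. For small $c$, the condition $\varepsilon D\le c$ then implies $\varepsilon\le1$, and hence $\xi_j\cdot\xi'_j\ge0$. Since $D\le C(1+\|X\|)$, estimate (9) gives
$$\max_j|\delta_j|+D\|M\|\le C\varepsilon D\left(D+\max_j|\delta_j|\right).\tag{10}$$
For small $c$, this implies (3). Theorem 6 is proved. ∎

### C.3 Two cameras synchronized

Adding images cannot destroy uniqueness, so for the lower bound we may take $n=4$. Let $u_1=0$, and choose $X$ so that $\xi_1=\xi_2=0$. Choose a unit vector $p$ with $\xi_3\in\mathbb Rp$, and add a large multiple of $p$ to $R$. Then $\mu_1=\mu_2=\mu_3=p$ and $\xi_4\ne0$. Adding a small multiple of $(t-t_4)p$ to $X$ changes no measurement, so the plan is ambiguous.

Now let $n=5$. Assume that $1$, $t$ and the components of $\gamma$ are linearly independent on the image times, which holds almost everywhere. For small $\rho$ there is then $c_0>0$ such that, in every scenario,
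$$\max_j|w\cdot\xi_j|\ge c_0|w|\qquad\text{for all }w.\tag{11}$$
In particular, $D\ge c_0$. The two cameras give $|M^T\mu_j|\le2\varepsilon$, so (11) yields $\|M\|\le C\varepsilon D$.

We claim that, for small $\rho$, every affine $A$ satisfies
$$\|A\|\le C\max_j|\xi_j\times A_j|.$$
Otherwise there is a sequence with $\rho\to0$, $A\to\bar A\ne0$ and $\xi_j\times A_j\to0$. If $w$ is a unit vector orthogonal to all values of $A$, then $|w\cdot\xi_j||A_j|\le|\xi_j\times A_j|$. By (11), $\bar A$ vanishes at some image time $t_k$, so $\bar A=(t-t_k)p$ with $p\ne0$.

The quadratic $X\times A$ converges to a quadratic $f$ with
$$f(t_j)=-(t_j-t_k)\,\gamma_j\times p .$$
Since $f(t_k)=0$, the function $\gamma\times p$ is affine on the other four image times. Hence two independent combinations of $1$, $t$ and the components of $\gamma$ vanish at four of the five times. This contradicts the assumed independence, and proves the claim.

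Finally, $|\xi_j\times A_j|\le|\xi_j\times\delta_j|+CD\|M\|$. With the claim and the bound on $M$, this gives (10), and hence (3). Theorem 7 is proved. ∎
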